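# How Many Covariance Columns Does Fast MUSIC Need? Worst-Case Thresholds up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Fast MUSIC approximates the pseudo-spectrum of an $M\times M$ covariance matrix by applying it $q$ times to $p$ probe vectors; column sampling has $q=1$. With eigenvalue gap ratio $\gamma$, it needs $p=\Omega(M\gamma^{2q})$. We determine how far any algorithm can lower this number. We consider all positive semi-definite matrices with an incoherent signal subspace of dimension $K$, signal eigenvalues in a known range $[1,\kappa]$, and noise eigenvalues at most $\gamma$. The parameters $K,\kappa,q$ are fixed, and the probes are either non-adaptive vectors or adaptively chosen coordinate vectors. As $M\to\infty$ and $\gamma\to0$, the number of probes needed for vanishing worst-case additive error in the normalized null spectrum is
$$(1+M\gamma^{4q})^{\,1-1/\lceil K/q\rceil}$$
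up to logarithmic factors. Uniform sampling attains it. For fixed $\gamma$, the optimal error is a staircase in $p$ with steps at $M^{1-1/k}$, again up to logarithmic factors. We characterize the limiting height of every step exactly.

**Index Terms**—MUSIC, massive MIMO, Nyström method, power method, lower bounds, moment problem.

## I. INTRODUCTION

Large antenna arrays give radar a fine angular resolution, but they make subspace methods expensive. MUSIC [2] locates targets through the distance $D(\theta)\in[0,1]$ from a normalized steering vector to the top-$K$ eigenspace of the covariance matrix $\mathbf S$. Its pseudo-spectrum is $P_{\rm music}(\theta)=1/(MD(\theta)^2)$.

Li, Wang, Zhang, Cao and Zhao [1] replace the eigendecomposition by a randomized low-rank approximation. Let $\gamma=\sigma_{K+1}(\mathbf S)/\sigma_K(\mathbf S)$. For an incoherent signal subspace, their theorems give $\tilde D-D\le2\gamma\sqrt{M/p}$ from $p$ sampled columns. They also give $|\tilde D-D|=O(\gamma^q\sqrt{MK})$ from $q$ passes of the power method. Both bounds grow with the array. We ask whether another use of the same data can avoid this growth. Existing lower bounds do not decide the question, for two reasons.

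- As [1] stresses, the object to preserve is the pseudo-spectrum. An algorithm need not produce a subspace, so lower bounds for eigenvectors do not apply.
- The relevant values of $p$ reach almost to $M$. In that range, correlations among the probes reveal powers of $\mathbf S$ far higher than $2q$.

For the model of Section III, with fixed $K,q$ and a known range of signal eigenvalues, our contributions are as follows.

- We prove that, with $p\log M=o((M\gamma^{4q})^{1-1/(k+1)})$, no algorithm has smaller worst-case error than the first $2qk$ spectral moments of a steering vector allow.
- We show that this error has order $\gamma^{2qk-2K+1}$ if $qk\ge K$. If $qk<K$, it stays bounded away from zero as $\gamma\to0$.
- We give matching algorithms. In particular, as $\gamma\to0$, the number of columns needed for vanishing error is $(1+M\gamma^4)^{1-1/K}$ up to logarithmic factors, whether or not they are chosen adaptively.

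Section II fixes notation, and Section III gives the model and earlier work. Section IV presents the algorithm, Section V the theorems, and Section VI examples. Section VII concludes, and the proofs are in the Appendix.

## II. NOTATION

TABLE I. Main symbols.

| Symbol | Meaning |
|---|---|
| $M$, $K$ | number of antennas, dimension of the signal subspace |
| $p$, $q$ | number of probes, number of passes |
| $[0,\gamma]$, $[1,\kappa]$ | ranges of the noise and signal eigenvalues |
| $M_e=M\gamma^{4q}$ | effective dimension |

The integers $K,q,k\ge1$ and the number $\kappa>1$ are fixed, and the constants $c,C>0$ depend only on them. Limits are taken as $M\to\infty$. Unless stated otherwise, $\gamma\in(0,1/2]$ may depend on $M$.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_F$ for the orthogonal projector onto $F$, and TV for total variation distance. Gaussian matrices in the proofs have independent standard complex entries. The top $K$ eigenvectors of $\mathbf S$ form $\mathbf U_K$, whose coherence is $\mu(\mathbf U_K)=\frac MK\max_i\|(\mathbf U_K)_{i:}\|^2$.

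## III. SYSTEM MODEL

### A. Covariance Matrices and Probes

For $\theta\in[-\pi/2,\pi/2]$, the normalized steering vector and null spectrum are
$$\mathbf a(\theta)=M^{-1/2}\big(e^{\mathrm i\pi m\sin\theta}\big)_{m=0}^{M-1},\qquad D(\theta)=\|(\mathbf I-\mathbf U_K\mathbf U_K^H)\mathbf a(\theta)\|.$$
Let $\mathcal S$ be the set of positive semi-definite matrices with
$$1\le\sigma_K\le\sigma_1\le\kappa,\qquad\sigma_{K+1}\le\gamma,\qquad\mu(\mathbf U_K)\le3\log M.$$
As in the theorems of [1], the signal subspace need not be spanned by steering vectors. Unlike [1], we assume that the eigenvalue ranges are known. Section VI-C explains why some knowledge of scale is needed.

A *$(p,q)$-algorithm* chooses probes $x_1,\dots,x_p$ and receives $\mathbf Sx_i,\dots,\mathbf S^qx_i$ for each one. The probes are either

- arbitrary vectors chosen independently of $\mathbf S$, or
- coordinate vectors, each chosen after seeing all earlier answers.

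The algorithm may be randomized, and its computation is unrestricted. It returns a function $\hat D$, and its error is
$$\mathrm{err}=\sup_\theta|\hat D(\theta)-D(\theta)|.$$
The Nyström algorithm of [1] has $q=1$. Its power method with $t$ iterations has $q=t+1$.

### B. Earlier Work

*1) Column sampling:* Bhattacharjee, Musco and Rutkowski [3] obtain nearly tight bounds for approximate eigenvectors of bounded-entry matrices. Their lower bounds concern algorithms that output a vector.

*2) Matrix-vector lower bounds:* Chewi et al. [4] combine moment matching with a simulation of adaptive queries by block Krylov data. Dereziński, Epperly and Meyer [5] sharpen this method. These results treat numbers of products that are at most a small power of the dimension. Our Lemma 4 follows their use of unitary invariance, but keeps the Krylov depth equal to $q$ through $p$ rounds of adaptivity.

*3) Estimation without recovery:* The closest work in spirit is that of Kong and Valiant [6] on explained variance in regression. We borrow their idea of estimating moments by sums over paths, which leads to exponents of the form $1-1/k$. Their lower bounds concern a different observation model and hold up to constant factors. The same exponents occur for $k$-fold Forrelation [7], whose classical algorithm [8] repeatedly sparsifies a vector, as ours does. These works do not give the dependence on $K$ and $\gamma$ or the exact limiting error.

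## IV. ESTIMATION FROM MOMENTS

The spectral measure of $\mathbf S$ at $\mathbf a=\mathbf a(\theta)$ is $\nu=\sum_i|\mathbf u_i^H\mathbf a|^2\delta_{\sigma_i}$. Its $n$-th moment is $\mathbf a^H\mathbf S^n\mathbf a$, and $D(\theta)^2=\nu([0,\gamma])$.

Coordinate probes reveal $(\mathbf S^{2q})_{ii'}$ for all sampled $i,i'$. A path through $k$ sampled indices therefore reaches the moment of order $2qk$. A few large coordinates can ruin the variance of such a path sum, so Algorithm 1 removes them. Incoherence ensures that this barely affects the signal part.

For a large constant $A$, set $R=\lceil A\log M\rceil$, $\ell=\lfloor p/(k^2R)\rfloor$, $\rho=\gamma^{4q}+(\log M)/M$, and
$$v_r=\frac{\log^2M}{\ell}\Big[A\Big(1+\frac{M\rho}{\ell}\Big)\Big]^{r-1},\qquad\tau_r=\sqrt{\ell v_r/M}.$$

**Algorithm 1** (MUSIC from sampled moments).

1. *Sampling.* Draw $k^2R$ batches of $\ell$ indices uniformly with replacement, and probe them. Each batch defines a matrix $\Pi=\frac M\ell\sum_{i\in\text{batch}}e_ie_i^H$.
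2. *Moments.* Take $\lceil M\log M\rceil$ equally spaced values of $\sin\theta$. For each of them and each $1\le n\le2qk$, write $n=\alpha+2q(j-1)+\beta$ with $0\le\alpha,\beta\le q$ and $1\le j\le k$. A *run* is the recursion
$$\hat y_1=\mathbf S^\alpha\mathbf a,\qquad\hat x_r=\Pi_rP_r\hat y_r,\qquad\hat y_{r+1}=\mathbf S^{2q}\hat x_r,$$
with batches not yet used for this pair $(\theta,n)$. For $r=1,\dots,j$ in turn, let the coordinate projector $P_r$ keep index $i$ if the median of $|\hat y_r(i)|$ over $R$ runs is at most $2\tau_r$. Let $\hat m_n$ be the median of $\mathrm{Re}\,\mathbf a^H\mathbf S^\beta\hat x_j$ over $R$ further runs.
3. *Fit.* Choose $\lambda_1,\dots,\lambda_K\in[1,\kappa]$ and $\omega_1,\dots,\omega_K,z\ge0$ with $z+\sum_l\omega_l=1$ to minimize
$$\max_n\Big(\Big|\hat m_n-\sum_l\omega_l\lambda_l^n\Big|-\gamma^nz\Big).$$
Return $\hat D(\theta)=\sqrt z$. Off the grid, use the nearest grid point.

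The vectors $\hat y_r$ and projectors $P_r$ are needed only at sampled indices, where the probes determine them.

## V. PERFORMANCE BOUNDS

### A. Overview

Let $\mathcal P$ be the set of probability measures on $[0,\gamma]\cup[1,\kappa]$ whose part in $[1,\kappa]$ is supported on at most $K$ points. Put $z(\nu)=\nu([0,\gamma])$ and
$$E_n=\tfrac12\max\Big\{\big|\sqrt{z(\nu_0)}-\sqrt{z(\nu_1)}\big|:\ \nu_0,\nu_1\in\mathcal P\text{ have equal moments up to order }n\Big\}.$$
The maximum exists because $\mathcal P$ is weakly compact and $z$ is continuous. Thus $E_n$ is the best worst-case error of an estimator that is given $n$ exact moments. We show that probes are worth precisely a certain number of moments.

### B. Lower Bound for All Algorithms

**Theorem 1.** *Suppose $p\log M=o(M_e^{k/(k+1)})$. For every $(p,q)$-algorithm there is a matrix $\mathbf S\in\mathcal S$ on which $\mathrm{err}\ge E_{2qk}$ with probability at least $\frac12-o(1)$.*

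### C. Size of the Bound

**Theorem 2.** *(a) If $n\ge2K$, then $c\gamma^{n-2K+1}\le E_n\le C\gamma^{n-2K+1}$.*

*(b) If $n<2K$, then $E_n\ge c_0$. Here $c_0>0$ depends only on $K$ and $\kappa$, and $c_0\to\frac12$ as $\kappa\to\infty$.*

The constant guess $\hat D=\frac12$ has error at most $\frac12$. So for a large dynamic range, fewer than $2K$ moments are almost useless in the worst case.

### D. Matching Upper Bound

**Theorem 3.** *Suppose $p\ge(1+M_e)^{1-1/k}\log^4M$. The following hold with probability $1-o(1)$, uniformly over $\mathbf S\in\mathcal S$.*

*(a) If $qk\ge K$, Algorithm 1 has $\mathrm{err}\le C\gamma^{2qk-2K+1}+C(\log M)^{-1/4}$.*

*(b) If $\gamma$ is fixed, a non-adaptive $(p,q)$-algorithm with randomly rotated probes has $\mathrm{err}\le E_{2qk}+o(1)$.*

**Corollary 1.** *(a) Let $\gamma\to0$ and $p_*=(1+M_e)^{1-1/\lceil K/q\rceil}$. If $p\ge p_*\log^4M$, the error of Algorithm 1 tends to zero in probability, uniformly over $\mathcal S$. If $p\log M=o(p_*)$, every $(p,q)$-algorithm has $\mathrm{err}\ge c_0$ with probability at least $\frac12-o(1)$ on some $\mathbf S\in\mathcal S$.*

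*(b) Let $\gamma$ be fixed and $M^{1-1/k}\log^4M\le p=o(M^{1-1/(k+1)}/\log M)$. At any fixed confidence level in $(\frac12,1)$, the optimal worst-case error converges to $E_{2qk}$.*

*Proof.* For the first claim of (a), apply Theorem 3(a) with $k=\lceil K/q\rceil$. The hypothesis of the second claim forces $K>q$ and $M_e\to\infty$. Apply Theorems 1 and 2(b) with $k=\lceil K/q\rceil-1$. Part (b) combines Theorems 1 and 3(b). ∎

## VI. EXAMPLES & ANALYSIS

### A. Comparison with Fast MUSIC

The factor $\sqrt M$ in [1] cannot be removed by a better analysis of its algorithms. Let $Q$ project onto $K$ orthogonal steering vectors, one of which is $\mathbf a$, and let $\mathbf S=Q+\gamma(\mathbf I-Q)$. Both algorithms return a subspace of $\mathbf S^qF$, where $F$ is the span of the probes.

For a unit vector $x\in F$, we have $|\mathbf a^H\mathbf S^qx|\le\|P_F\mathbf a\|$ and $\|\mathbf S^qx\|\ge\gamma^q$. Hence $\tilde D^2\ge1-\gamma^{-2q}\|P_F\mathbf a\|^2$, although $D=0$. Since $\mathbb E\|P_F\mathbf a\|^2\le p/M$, the peak disappears when $p=o(M\gamma^{2q})$.

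TABLE II. Columns needed for vanishing error when $q=1$ and $\gamma\to0$, ignoring logarithms.

| Gap ratio | Nyström, at least | Optimal, $K=1$ | $K=2$ | $K=3$ |
|---|---|---|---|---|
| $1/\log M$ | $M$ | $1$ | $M^{1/2}$ | $M^{2/3}$ |
| $M^{-1/8}$ | $M^{3/4}$ | $1$ | $M^{1/4}$ | $M^{1/3}$ |
| $M^{-1/4}$ | $M^{1/2}$ | $1$ | $1$ | $1$ |

### B. A Missed Peak or a False Alarm

Take $K=2$ and $\kappa=3$. The measures
$$\nu_0=\tfrac34\delta_1+\tfrac14\delta_3,\qquad\nu_1=\tfrac14\delta_0+\tfrac34\delta_2$$
have the same first two moments. The first gives an infinite MUSIC peak. The second gives $P_{\rm music}=4/M$, only 6 dB above the floor. By the proof of Theorem 1, no algorithm can reliably tell the two cases apart from $o(\gamma^2\sqrt M/\log M)$ columns.

### C. Why the Scale Is Assumed Known

Fix $\gamma$. In Appendix B, take
$$J_0=\mathrm{diag}(1,0,\dots,0)\oplus\mathbf I_{K-1}\oplus0,\qquad J_1=\mathrm{diag}(1,0,\dots,0)\oplus\gamma^{-1}\mathbf I_K,$$
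with a common first block of size greater than $qk$. Both covariance matrices have gap ratio $\gamma$, but $D=0$ for the first and $D=1$ for the second. Lemmas 3 and 4 apply for every $k$, with $\kappa=1/\gamma$. So if only the gap ratio is known, the worst-case error is at least $\frac12$ whenever $p\le M^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

## VII. CONCLUSION

When the eigenvalue ranges are known, the MUSIC null spectrum can be estimated from polynomially fewer probes than the Nyström and power methods require. The optimal exponent is set by the ratio of the signal dimension to the number of passes. Adaptive column selection gains at most logarithmic factors.

The results are asymptotic and concern additive error. The hard matrices have signal components off the array manifold, so the lower bound does not cover signal subspaces spanned exactly by steering vectors. It also does not cover adaptively chosen dense probes.

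## APPENDIX

### A. Two Standard Tools

The first tool is [9, Theorem 5.39], whose net argument is the same over $\mathbb C$.

**Lemma 1.** *Let $G$ be an $n_1\times n_2$ Gaussian matrix and $t\ge0$. With probability at least $1-2e^{-t^2}$, every unit vector $x$ satisfies $\big|\|Gx\|-\sqrt{n_1}\big|\le C(\sqrt{n_2}+t)$.*

**Lemma 2.** *Let $\mathbb Q\propto e^{-V}$ be a probability measure on a bounded open convex set, with $\nabla^2V\succeq\frac12\mathbf I$. If $\mathbb P$ has a smooth positive density on that set, then*
$$\mathrm{TV}(\mathbb P,\mathbb Q)^2\le\tfrac12\,\mathbb E_{\mathbb P}\|\nabla\log(d\mathbb P/d\mathbb Q)\|^2.$$

*Proof.* The Brascamp–Lieb inequality on convex sets [10] gives $\mathrm{Var}_{\mathbb Q}\,g\le2\mathbb E_{\mathbb Q}\|\nabla g\|^2$. Take $g=\sqrt{d\mathbb P/d\mathbb Q}$ and use $\mathrm{TV}^2\le1-(\mathbb E_{\mathbb Q}g)^2$. ∎

### B. Proof of Theorem 1

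Put $m=qk$. Let $J_0,J_1$ be real symmetric tridiagonal matrices of norm at most $\kappa$ and common size $d$, where $m+2\le d\le C$. Index them from $0$, and assume
$$(J_0)_{ij}=(J_1)_{ij}\quad\text{whenever }\min(i,j)<m.\tag{1}$$
Assume also that $M-d=(2q+1)N$ for an integer $N$. For $h\in\{0,1\}$, define
$$\Lambda_h=J_h\oplus\xi_0\mathbf I_N\oplus\dots\oplus\xi_{2q}\mathbf I_N,\qquad\xi_l=\frac{\gamma l}{2q}.$$
Let $e_0$ be the first coordinate vector. We first treat Gaussian probes.

**Lemma 3.** *Let $Z$ be an $M\times w$ Gaussian matrix, with $w\to\infty$ and $w=o(M_e^{k/(k+1)})$. The laws of the Gram matrix of $[e_0,Z,\Lambda_hZ,\dots,\Lambda_h^qZ]$ for $h=0$ and $h=1$ are at TV distance $o(1)$.*

*Proof.* Put $s=N-w$, $b=\gamma^{-2q}$ and $\eta=b\sqrt{w/s}$. Then $\eta^2\le Cw/M_e$, so $\sqrt w\,\eta^k\to0$ and $\eta\to0$.

*Step 1: Reduction to shifted Wishart matrices.* Let $X$ be the first $d$ rows of $Z$. Split it into $X_o$, the rows $0,\dots,q$, and $X_u$, the rest. Let $Z_l$ be the block of $Z$ belonging to $\xi_l$, and put $G_l=Z_l^HZ_l$. With $L_l$ the Lagrange basis polynomials for $\xi_0,\dots,\xi_{2q}$, define
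$$B_l=L_l(J_h),\qquad W_l=G_l+X^HB_lX.$$
Then $\|B_l\|\le Cb$, and $Z^H\Lambda_h^jZ=\sum_l\xi_l^jW_l$ for $j\le2q$. For $j\le q$, the row $e_0^HJ_h^j$ is supported on $\{0,\dots,q\}$, and by (1) it does not depend on $h$. The Gram matrix is therefore the same function of $(X_o,W)$ for both values of $h$. It suffices to compare the two laws of $(X_o,W)$.

Let $\mathbb P_h$ be the law of $(X,W)$. Give this space the Euclidean norm whose square is $\|X\|_F^2+s^{-1}\sum_l\|W_l\|_F^2$. For a large constant $L$, let $\Omega$ be the convex set on which
$$\|X_o\|_F^2<Lw,\qquad\|X_u\|_F^2<Lw,\qquad\|W_l/s-\mathbf I\|<L\sqrt{w/s}\ \text{ for all }l.$$
When $\|X\|_F^2=O(w)$, we have $\|X^HB_lX\|/s=O(\eta\sqrt{w/s})$. So Lemma 1 gives $\mathbb P_h(\Omega)=1-o(1)$, and $W_l-X^HB_lX\succ0$ throughout $\Omega$.

*Step 2: A conditionally Gaussian approximation.* Define a self-adjoint operator on $d\times w$ matrices, and a potential, by
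$$\mathcal HX=\sum_l\big[B_lX(sW_l^{-1}-\mathbf I)+wB_l^2XW_l^{-1}\big],$$
$$V_h=\sum_l(\mathrm{tr}\,W_l-s\log\det W_l)+\langle X,(\mathbf I+\mathcal H)X\rangle.$$
Let $\partial$ denote a derivative in $W$ along a direction of norm at most one. On $\Omega$, differentiating the inverse gives $\|\partial(sW_l^{-1})\|_F\le C/\sqrt s$ and $\|\partial^2(sW_l^{-1})\|\le C/s$. Hence
$$\|\mathcal H\|\le C\eta,\qquad\|\partial\mathcal H\|_F\le C\eta/\sqrt w,\qquad\|\partial^2\mathcal H\|\le C\eta/w.\tag{2}$$
The Hessian of $\langle X,\mathcal HX\rangle$ thus has norm $O(\eta)$. The other terms of $V_h$ have Hessian at least $(1-o(1))\mathbf I$. So Lemma 2 applies to $\mathbb Q_h\propto e^{-V_h}$ on $\Omega$.

The complex Wishart density of $G_l$ is proportional to $(\det G_l)^se^{-\mathrm{tr}\,G_l}$. Put $\Gamma_l=XW_l^{-1}X^H$. Up to an additive constant, the log-density of $\mathbb P_h(\cdot\mid\Omega)$ with respect to $\mathbb Q_h$ is
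$$\sum_l\Big[s\log\det(\mathbf I-B_l\Gamma_l)+\mathrm{tr}\big((sB_l+wB_l^2)\Gamma_l\big)\Big].$$
Put $\Gamma_l^0=XG_l^{-1}X^H$. The identity $XG_l^{-1}W_l=(\mathbf I+\Gamma_l^0B_l)X$ gives $\Gamma_l^0=(\mathbf I+\Gamma_l^0B_l)\Gamma_l$, and hence $(\mathbf I-B_l\Gamma_l)^{-1}=\mathbf I+B_l\Gamma_l^0$. The differential of the log-density is therefore
$$-\sum_l\mathrm{tr}\big[B_l(s\Gamma_l^0-w\mathbf I)B_l\,d\Gamma_l\big].\tag{3}$$
On $\Omega$, we have $\|d\Gamma_l\|_F\le C\sqrt w/s$ along unit directions.

Under $\mathbb P_h$, the matrices $X$ and $G_l$ are independent. Also, $1/(G_l^{-1})_{11}$ is the squared distance of one column of $Z_l$ from the span of the others. By unitary invariance, for each unit vector $u$, the variable $u^H\Gamma_l^0u$ is therefore a ratio of independent Gamma variables of shapes $w$ and $s+1$. Consequently,
$$\mathbb E(s\,u^H\Gamma_l^0u-w)^2=\frac{w^2+ws}{s-1}\le3w.$$
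Polarization gives $\mathbb E\|s\Gamma_l^0-w\mathbf I\|_F^2\le Cw$. The gradient (3) thus has mean square at most $Cb^4w^2/s^2=C\eta^4$. Lemma 2 yields
$$\mathrm{TV}(\mathbb P_h,\mathbb Q_h)=o(1).\tag{4}$$

*Step 3: Integrating out $X_u$.* The Gaussian integral of $e^{-V_h}$ over all $X_u$ is
$$g_h=f(W)\,\det(\mathbf I+\mathcal H_{uu})^{-1}\exp\big(-\langle X_o,\mathcal T_hX_o\rangle\big),$$
where $f$ does not depend on $h$ and
$$\mathcal T_h=\mathbf I+\mathcal H_{oo}-\mathcal H_{ou}(\mathbf I+\mathcal H_{uu})^{-1}\mathcal H_{uo}.$$
By (2) and Cauchy–Schwarz, $|\partial\log\det(\mathbf I+\mathcal H_{uu})|\le C\sqrt w\,\|\partial\mathcal H\|_F\le C\eta$.

To compare $\mathcal T_0$ and $\mathcal T_1$, replace every $B_l$ by $\zeta B_l$ with $\zeta\in\mathbb C$. On a disc $|\zeta|\le c/\eta$, we have $\|\mathcal H(\zeta)\|\le\frac12$ and $\|\partial\mathcal H(\zeta)\|\le C/\sqrt w$. So $\mathcal T_h(\zeta)$ is analytic there, with $\|\mathcal T_h(\zeta)\|\le C$ and $\|\partial\mathcal T_h(\zeta)\|\le C/\sqrt w$.

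Expand the inverse in a Neumann series. The coefficient of $\zeta^i$ depends on $h$ only through the $oo$-blocks of products of $i$ matrices $B_l$, with coordinate projectors between them. An entry of such a block is a sum over walks of at most $2qi$ steps in $J_h$ that start and end in $\{0,\dots,q\}$. By (1), a walk that uses an entry depending on $h$ has at least $2(m-q)+1=2q(k-1)+1$ steps.

Hence $\mathcal T_1(\zeta)-\mathcal T_0(\zeta)$ vanishes to order $k$ at $\zeta=0$, for every $W$. The Schwarz lemma gives, at $\zeta=1$,
$$\|\mathcal T_1-\mathcal T_0\|\le C\eta^k,\qquad\|\partial(\mathcal T_1-\mathcal T_0)\|\le C\eta^k/\sqrt w.$$
It follows that $\psi=\log(g_1/g_0)$ satisfies $\|\nabla\psi\|\le C(\eta+\sqrt w\,\eta^k)=o(1)$ on $\Omega$. By Lemma 2, the probability measure $\mathbb Q^*\propto e^\psi\mathbb Q_0$ is within TV distance $o(1)$ of $\mathbb Q_0$.

The $(X_o,W)$-marginals of $\mathbb Q^*$ and $\mathbb Q_1$ are proportional to $g_1\chi_0$ and $g_1\chi_1$. Here $\chi_h$ is the probability that $\|X_u\|_F^2<Lw$ under the Gaussian law just integrated. That law has mean of norm $O(\eta\sqrt w)$ and covariance at most $2\mathbf I$. So $\chi_h=1-o(1)$ uniformly if $L\ge9d$, and the two marginals are within $o(1)$. Together with (4), this proves the lemma. ∎

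We next pass from Gaussian probes to general ones.

**Lemma 4.** *Let $p\log M=o(M_e^{k/(k+1)})$. Consider a deterministic algorithm that adaptively chooses $p$ orthonormal probes, whose span always belongs to a fixed family $\mathcal F$ of at most $M^p$ subspaces of dimension $p$. Let $\mathbf a$ be a unit vector with*
$$\|P_F\mathbf a\|^2\le(p\log M)/M\quad\text{for all }F\in\mathcal F.\tag{5}$$
*Let $\mathbf S=O\Lambda_hO^H$, where $O$ is Haar unitary conditioned on $Oe_0=\mathbf a$. Then the laws of the transcript for $h=0$ and $h=1$ are at TV distance $o(1)$.*

*Proof.* Let $w=\lceil C_1p\log M\rceil$ for a large constant $C_1$. We simulate the transcript from the Gram matrix of Lemma 3, without knowing $h$, with failure probability $o(1)$.

*The simulator.* Draw vectors with the given Gram matrix in uniformly random position. They have the law of $[\mathbf a',Z',\mathbf S'Z',\dots,\mathbf S'^qZ']$, where $\mathbf a'=O'e_0$, $\mathbf S'=O'\Lambda_hO'^H$, and the Haar unitary $O'$ is independent of $Z'=O'Z$. The simulator thus knows $\mathbf a'$ and can probe $\mathbf S'$ anywhere in $\mathcal L=\mathrm{range}(Z')$. We condition on $\mathcal L$.

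View each probe as $q$ successive matrix-vector queries. Let $\mathcal K$ be the span of $\mathbf a$ and all queries and answers so far. Given the past and the restriction $O^H|_{\mathcal K}$, the rest of $O$ is Haar distributed between the orthogonal complements. The true experiment therefore evolves by two rules.

1. If a query has a component orthogonal to $\mathcal K$, then $O^H$ sends its direction to a uniform unit vector in $(O^H\mathcal K)^\perp$. The query is added to $\mathcal K$.
2. The image of the answer under $O^H$ is now determined. If the answer has a component orthogonal to $\mathcal K$, its direction is uniform in $\mathcal K^\perp$. The answer is added to $\mathcal K$.

The same rules hold for $O'$, with the analogous space $\mathcal K'$.

The simulator maintains an isometry $\Phi:\mathcal K\to\mathcal K'$, starting from $\Phi\mathbf a=\mathbf a'$. Given a probe $x_i$, it finds a unit vector $x_i'\in\mathcal L$ such that $\Phi x_i=x_i'$ extends the isometry. It then computes $\mathbf S'x_i',\dots,\mathbf S'^qx_i'$. For each new direction $u'$ in these answers, it draws a uniform unit vector $u\in\mathcal K^\perp$ and sets $\Phi u=u'$. It returns the preimages of the answers under $\Phi$.

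If no suitable $x_i'$ lies in $\mathcal L$, the simulator fails. For the analysis, we then continue with a suitable $x_i'\in\mathbb C^M$. The map $O'^H\Phi$ obeys rules 1 and 2, so the continued process has exactly the law of the true transcript.

*The failure probability.* Let $U=[\mathbf a,u_1,\dots,u_{qp}]$ and $U'=[\mathbf a',u_1',\dots,u_{qp}']$ collect the new directions. If there are fewer than $qp$, append further draws after the run.

Each $u_j$ can be realized as the normalization of $g_j-P_{\mathcal K}g_j$, where $g_j$ is a fresh Gaussian vector and $\mathcal K$ is the current space. Express the vectors $P_{\mathcal K}g_j$ in an orthonormal basis that grows with $\mathcal K$. They form an $O(p)\times O(p)$ matrix $T$. Given the past, each column of $T$ is Gaussian with some entries set to zero. So $y^HTy'$ is sub-Gaussian with a constant parameter for fixed unit vectors $y,y'$.

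A union bound over two $\frac14$-nets, each of size $e^{O(p)}$, gives $\|T\|\le C\sqrt{p\log M}$ with probability $1-o(1)$. With the same probability, all the normalizing lengths are $(1+o(1))\sqrt M$. The same representation holds for $U'$, including its first column. Lemma 1, a union bound over $\mathcal F$, and (5) now give, with probability $1-o(1)$,
$$\max_{F\in\mathcal F}\|P_FU\|\le C\sqrt{\frac{p\log M}{M}},\qquad\sigma_{\min}(P_{\mathcal L}U')\ge\frac{\sqrt w-C\sqrt{p\log M}}{\sqrt{2M}}.$$
Here $C$ does not depend on $C_1$. For large $C_1$, we obtain
$$U'^HP_{\mathcal L}U'\succeq U^HP_FU\quad\text{for all }F\in\mathcal F.\tag{6}$$

We claim that (6) excludes failure. Suppose $x_1',\dots,x_{i-1}'\in\mathcal L$, and let $\mathcal L_i$ be their orthogonal complement in $\mathcal L$. Restrict $U,U'$ to the columns drawn so far, and let $F$ be the final span of the probes. Since $U'^Hx_j'=U^Hx_j$ for $j<i$,
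$$U'^HP_{\mathcal L_i}U'\succeq U^H\Big(P_F-\sum_{j<i}x_jx_j^H\Big)U\succeq U^Hx_ix_i^HU.$$
Hence $U'^Hx'=U^Hx_i$ has a solution $x'\in\mathcal L_i$ of norm at most one. Since $\dim\mathcal L_i>qp+1$, adding a solution of the homogeneous system makes the norm exactly one. The space $\mathcal K$ is spanned by the earlier probes and the columns of $U$, so this $x'$ extends the isometry. The lemma now follows from Lemma 3. ∎

**Completing the proof of Theorem 1.** Let $\nu_0,\nu_1$ attain $E_{2m}$, which is positive by Theorem 2. By Carathéodory's theorem, we may assume that each has at most $2m+1$ atoms in $[0,\gamma]$, without changing $z$ or the first $2m$ moments. Each has more than $m$ atoms in total. Otherwise, integrating the square of its node polynomial would put both measures on the same nodes, and they would coincide.

Let $J_h$ be the Jacobi matrix of $\nu_h$, which represents multiplication by $x$ in the basis of orthonormal polynomials [11]. Its spectral measure at $e_0$ is $\nu_h$. Its entries with $\min(i,j)<m$ are determined by the first $2m$ moments, so (1) holds. Append diagonal entries $1$ and $0$ so that both matrices have exactly $K$ eigenvalues in $[1,\kappa]$ and a common size $d$ as required above.

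Choose $\mathbf a$ uniformly among the $M$ orthonormal steering vectors with $\sin\theta=-1+2i/M$, $0\le i<M$. Draw $\mathbf S$ as in Lemma 4. At this angle, $D(\theta)=\sqrt{z(\nu_h)}$.

Each signal eigenvector has the form $\alpha\mathbf a+\beta g$, where $|\alpha|^2+|\beta|^2=1$ and $g$ is a uniform unit vector in $\mathbf a^\perp$. Its $i$-th entry has squared modulus at most $1/M+|g_i|^2$, and $\Pr(|g_i|^2>t)\le(1-t)^{M-2}$. Taking $t=2(\log M)/M$ shows that $\mathbf S\in\mathcal S$ with probability $1-o(1)$.

Fix the algorithm's random seed. We may assume that its probes are orthonormal. For coordinate probes, let $\mathcal F$ consist of the coordinate subspaces; then (5) always holds. For non-adaptive probes, $\mathcal F$ has one member, and Markov's inequality gives (5) with probability at least $1-1/\log M$.

The two events $\{|\hat D(\theta)-\sqrt{z(\nu_h)}|<E_{2m}\}$ are disjoint. By Lemma 4, their probabilities under the respective hypotheses sum to at most $1+o(1)$. Averaging over the seed, $h$, $\mathbf a$ and $O$ gives the required $\mathbf S\in\mathcal S$. ∎

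### C. Proof of Theorem 2

**Lemma 5.** *Let $n\ge2K$, $n_0=n-2K+1$ and $\delta\ge0$. Let $(\lambda_l,\omega_l,z)$ and $(\lambda_l',\omega_l',z')$ satisfy the constraints in Step 3 of Algorithm 1. Suppose that*
$$\Big|\sum_l\omega_l\lambda_l^j-\sum_l\omega_l'\lambda_l'^{\,j}\Big|\le\gamma^j(z+z')+2\delta\qquad(n_0\le j\le n).$$
*Then $|\sqrt z-\sqrt{z'}|\le C\gamma^{n_0}+C\sqrt\delta$.*

*Proof.* Put $f(x)=\prod_l(1-x/\lambda_l)(1-x/\lambda_l')$, and let $T$ be the Taylor polynomial of $1/f$ at $0$ of degree $n_0-1$. Then $1-fT=\sum_{j=n_0}^nc_jx^j$, with $|c_j|\le C$ because all nodes are at least $1$. This polynomial equals $1$ at every node. Hence
$$|z-z'|\le C\gamma^{n_0}(z+z')+C\delta.$$
If $\sqrt z+\sqrt{z'}\le\sqrt\delta$, we are done. Otherwise, divide by $\sqrt z+\sqrt{z'}$. ∎

**Completing the proof of Theorem 2.** Lemma 5 with $\delta=0$ gives the upper bound in (a).

For the lower bounds we use the classical divided-difference construction. Given nodes $x_0<\dots<x_{n+1}$, the weights $t_i=1/\prod_{j\ne i}(x_i-x_j)$ alternate in sign and annihilate polynomials of degree at most $n$. Their normalized positive and negative parts are probability measures with equal moments up to order $n$. Take the largest $2K$ nodes to be $y_i=\kappa^{(i-1)/(2K-1)}$ for $1\le i\le2K$, and put the others in $[0,\gamma]$. Both measures then lie in $\mathcal P$.

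For (a), space the $n+2-2K$ small nodes equally from $0$ to $\gamma$. Then $\sum_i|t_i|\le C\gamma^{-(n-2K+1)}$. The sum of the weights at the large nodes is the divided difference at $y_1,\dots,y_{2K}$ of
$$g(x)=\prod_{x_j\le\gamma}(x-x_j)^{-1}.$$
It equals $g^{(2K-1)}(y)/(2K-1)!$ for some $y\in[1,\kappa]$. All terms in the Leibniz expansion have the same sign, so its modulus is at least $\kappa^{-n-1}$. Therefore $|\sqrt z-\sqrt{z'}|\ge\frac12|z-z'|\ge c\gamma^{n-2K+1}$.

For (b), it suffices to take $n=2K-1$, with the single small node $0$. One measure has $z=0$. The other has
$$z=\Big(1+\sum_{i\text{ even}}\ \prod_{j\ne i}\frac{y_j}{|y_i-y_j|}\Big)^{-1}.$$
Set $c_0=\frac12\sqrt z$. As $\kappa\to\infty$, the factors with $j<i$ tend to $0$ and those with $j>i$ tend to $1$. Hence $c_0\to\frac12$. ∎

### D. Proof of Theorem 3

Fix a grid point and an order $n$. Given the projectors, define
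$$y_1=\mathbf S^\alpha\mathbf a,\qquad x_r=P_ry_r,\qquad y_{r+1}=\mathbf S^{2q}x_r.$$
Every run is independent of the projectors it uses. So, given those projectors, $\mathbb E\hat y_r=y_r$ and $\mathbb E\hat x_r=x_r$.

**Lemma 6.** *With probability $1-O(M^{-4})$, the following hold for all $r\le j$. Indices kept by $P_r$ have $|y_r(i)|\le3\tau_r$, indices removed have $|y_r(i)|>\tau_r$, and $\mathrm{Cov}(\hat x_r)\preceq11v_r\mathbf I$.*

*Proof.* We use induction on $r$. The vector $\hat y_1$ is deterministic, and for $r\ge2$ we have $\mathrm{Cov}(\hat y_r)\preceq11v_{r-1}\mathbf S^{4q}$. Incoherence gives $(\mathbf S^{4q})_{ii}\le C\rho$. Also, $\rho v_{r-1}\le\tau_r^2/A$ and $v_{r-1}\le v_r/A$. For large $A$, it follows that
$$\mathrm{Var}\,\hat y_r(i)\le\tau_r^2/4,\qquad\mathrm{Cov}(\hat y_r)\preceq v_r\mathbf I.$$
By Chebyshev's and Hoeffding's inequalities, the median of $|\hat y_r(i)|$ is within $\tau_r$ of $|y_r(i)|$, except with probability $M^{-5}$. A union bound over $i$ proves the first two claims.

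For a fixed vector $x$, we have $\mathrm{Cov}(\Pi x)\preceq\frac M\ell\,\mathrm{diag}(|x_i|^2)$. The law of total covariance then gives
$$\mathrm{Cov}(\hat x_r)\preceq\Big[v_r+\frac M\ell\big(9\tau_r^2+\tau_r^2/4\big)\Big]\mathbf I\preceq11v_r\mathbf I.\qquad∎$$

**Completing the proof of Theorem 3.** The hypothesis gives $\ell\ge c(1+M_e)^{1-1/k}\log^3M$. Hence
$$v_j\le v_k\le C\log^2M\,\big(\ell^{-1}+M_e^{k-1}\ell^{-k}\big)\le C/\log M.$$
Apply the median argument once more, and take a union bound over the grid and the orders $n$. With probability $1-o(1)$, every estimate satisfies
$$|\hat m_n-\mathrm{Re}\,\mathbf a^H\mathbf S^\beta x_j|\le C/\sqrt{\log M}.\tag{7}$$
Since $D$ is $\pi M$-Lipschitz in $\sin\theta$, it suffices to bound the error on the grid.

*(a)* We have $\|y_r\|\le C$ and $\tau_r\ge(\log M)/\sqrt M$. So $P_r$ removes at most $CM/\log^2M$ indices, and incoherence gives $\|(\mathbf I-P_r)\mathbf U_K\|_F^2\le C/\log M$. With $Q=\mathbf U_K\mathbf U_K^H$, it follows that
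$$\big\|P_r-\big(Q+(\mathbf I-Q)P_r(\mathbf I-Q)\big)\big\|\le C/\sqrt{\log M}.$$
Make this replacement for every projector in $\mathbf a^H\mathbf S^\beta x_j$. The product then splits into a signal term $\sum_{l\le K}|\mathbf u_l^H\mathbf a|^2\sigma_l^n$ and a noise term of modulus at most $\gamma^nD(\theta)^2$.

By (7), the true parameters have objective value at most $\delta=C/\sqrt{\log M}$ in Step 3. So do the fitted parameters. Lemma 5, applied with $n=2qk$, proves (a).

*(b)* Draw a Haar unitary $O$, and run Steps 1 and 2 on $O^H\mathbf SO$ with the vectors $O^H\mathbf a(\theta)$. The probes $Oe_i$ are independent of $\mathbf S$. With probability $1-o(1)$, we have $\mu(O^H\mathbf U_K)\le3\log M$, and
$$\|O^H\mathbf S^i\mathbf a\|_\infty\le C\sqrt{(\log M)/M}<\tau_1$$
for all $i\le2qk$ and all grid points. By Lemma 6 and induction on $r$, no index is removed. So (7) gives $|\hat m_n-\mathbf a^H\mathbf S^n\mathbf a|\le\delta$.

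Consider all $\nu\in\mathcal P$ whose first $2qk$ moments are within $\delta$ of the estimates. Return the midpoint of the smallest and largest values of $\sqrt{z(\nu)}$. The true spectral measure belongs to this set, and the moments of any two members differ by at most $2\delta\to0$. For fixed $\gamma$, compactness of $\mathcal P$ shows that the two extreme values differ by at most $2E_{2qk}+o(1)$. This proves (b). ∎
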